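\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,mathtools}

\newtheorem*{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}
\DeclareMathOperator{\mom}{MoM}
\DeclareMathOperator{\lcl}{lcl}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\tZ}{\widetilde{Z}}
\newcommand{\tS}{\widetilde{S}}
\newcommand{\tq}{\widetilde{q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}
\title[Characteristic polynomials and branching random walks]{Characteristic Polynomials and Branching Random Walks: A Comparison Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

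\begin{abstract}
We compare the characteristic polynomial $P_N$ of a random unitary matrix, or of any circular beta ensemble, with a Gaussian branching random walk on a binary tree of depth $\lfloor\log_2N\rfloor$. For all real $k,\beta>0$, the $k$th moment of $\int|P_N|^{2\beta}d\mu$ agrees with the corresponding moment for the walk up to a constant factor, which depends neither on $N$ nor on the measure $\mu$. The probability that $\log|P_N|$ exceeds an arbitrary barrier somewhere on an arbitrary set likewise agrees with that for the walk, up to a constant factor and an additive error $N^{-A}$, for any fixed $A$. Both statements also hold for $\IM\log P_N$. Finally, a single Gaussian field, coupled to $P_N$, gives the maximum of $\log|P_N|$ over any deterministic set with an error that is uniformly bounded in mean.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\subsection{Moments of moments and maxima: characteristic polynomials}

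Fix $b>0$, and let $\theta_1,\dots,\theta_N\in[0,2\pi)$ have joint density proportional to $\prod_{j<m}|e^{i\theta_j}-e^{i\theta_m}|^b$. This is the circular beta ensemble with Dyson index $b$; we keep the letter $\beta$ for the moment parameter. The case $b=2$ gives the eigenangles of a Haar distributed matrix in $U(N)$. Write
\begin{equation}
 P_N(\theta)\coloneqq\prod_{j=1}^N\bigl(1-e^{i(\theta-\theta_j)}\bigr),\qquad L_N(\theta)\coloneqq\log|P_N(\theta)|.
\end{equation}
For a finite non-zero Borel measure $\mu$ on $[0,2\pi)$, the associated \emph{moments of moments} are
\begin{equation}\label{eq:mom}
 \mom^{\rm circ}_N(k,\beta;\mu)\coloneqq\E\left[\left(\int|P_N(\theta)|^{2\beta}d\mu(\theta)\right)^k\right].
\end{equation}
To describe large values, we call $h\colon[0,2\pi)\to[-\infty,\infty)$ a \emph{profile} if it is bounded above and not identically $-\infty$, and we put
\begin{equation}\label{eq:p}
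 p_N(h)\coloneqq\PP\Bigl(\sup_\theta\,(L_N(\theta)+h(\theta))>0\Bigr).
\end{equation}
This is the probability that $L_N$ exceeds the barrier $-h$ somewhere on the set $\{h>-\infty\}$. No regularity of $h$ is assumed.\footnote{All our suprema may be taken over a countable dense subset of the graph of $h$, so they are measurable.}

For uniform $\mu$ and constant $h$, these quantities are the subject of the conjectures of Fyodorov, Hiary and Keating~\cite{FHK,FK}. Integer moments for $U(N)$ were treated in~\cite{CK,BK19,Fahs,KW}. For general $b$, Lambert and Najnudel~\cite{LN} proved convergence to subcritical multiplicative chaos. Assiotis and Najnudel~\cite{AN} obtained the supercritical moments for integer $k$ and for a range of real $k>1$. Chhaibi et al.~\cite{CMNN} obtained the critical moments for all real $k>1$, allowing a fixed weight in $L^k$. The maximum over the whole circle was determined to leading order in~\cite{ABB}, to second order in~\cite{PZ1}, up to a tight term in~\cite{CMN}, and in law in~\cite{PZ2}; see also~\cite{LNPZ}.

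Much of this work is guided by an approximate tree structure in $L_N$. For each new statistic, the argument that works on a tree is rebuilt for the random matrix. We shall prove comparison theorems which allow one to transfer the conclusions directly, for every $\mu$ and every $h$.

\subsection{Moments of moments and maxima: the branching random walk}

Throughout, $N\ge2$ and
\[
 n\coloneqq\lfloor\log_2N\rfloor,\qquad\delta\coloneqq2^{-n},\qquad\sigma^2\coloneqq b^{-1}\log2 .
\]
Give each vertex $v$ of the binary tree of depth $n$, other than the root, an independent variable $\xi_v\sim\mathcal N(0,\sigma^2)$. Let $X(v)$ be the sum of these variables along the path from the root to $v$. Number the leaves $l=1,\dots,2^n$ from left to right, and match $l$ with the arc $I_l\coloneqq[2\pi(l-1)\delta,2\pi l\delta)$. With $h_l\coloneqq\sup_{I_l}h$, the counterparts of \eqref{eq:mom} and \eqref{eq:p} are
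\begin{align}
 \mom^{\rm tree}_n(k,\beta;\mu)&\coloneqq\E\Biggl[\Biggl(\sum_{l=1}^{2^n}\mu(I_l)e^{2\beta X(l)}\Biggr)^k\Biggr],\label{eq:treemom}\\
 q_n(h)&\coloneqq\PP\Bigl(\max_l\,(X(l)+h_l)>0\Bigr).
\end{align}
Bailey and Keating~\cite{BK} calculated \eqref{eq:treemom} for $b=2$, uniform $\mu$ and integer $k$. For $k\geq2$ its order of growth is
\begin{equation}\label{eq:BK}
 \begin{cases}
 2^{k\beta^2n},&\text{if }k\beta^2<1,\\
 n2^n,&\text{if }k\beta^2=1,\\
 2^{(k^2\beta^2-k+1)n},&\text{if }k\beta^2>1.
 \end{cases}
\end{equation}
These are the orders found for $U(N)$, and they offered the agreement as evidence that the two models are related. We show that the agreement persists when neither side can be computed.

\section{Results and Proof Outline}

\subsection{Results}

In each theorem, $\mu$ and $h$ are deterministic and may depend on $N$ in any way.

\begin{theorem}\label{thm:mom}
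Take real $b,k,\beta>0$. There is a constant $C=C(b,k,\beta)$ such that, for all $N\ge2$ and all finite measures $\mu$,
\[
 C^{-1}\mom^{\rm tree}_n(k,\beta;\mu)\le\mom^{\rm circ}_N(k,\beta;\mu)\le C\mom^{\rm tree}_n(k,\beta;\mu).
\]
\end{theorem}

\begin{theorem}\label{thm:hit}
Take $b,A>0$. There is a constant $C=C(b,A)$ such that, for all $N\geq2$ and all profiles $h$,
\[
 p_N(h)\le C\bigl(q_n(h)+N^{-A}\bigr)\qquad\text{and}\qquad q_n(h)\le C\bigl(p_N(h)+N^{-A}\bigr).
\]
\end{theorem}

Thus, for every weight and all $k,\beta>0$, the two families of moments have the same growth exponents, phase transitions and logarithmic corrections. Theorem~\ref{thm:hit} says that the high points of the two models are intersection-equivalent in the sense of Peres~\cite{Peres}, apart from the additive term. Some additive term is necessary, because $|P_N|\le2^N$. The theorems make no assertion about leading order coefficients, which differ already for $k=1$.

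Comparability of probabilities does not by itself locate the typical maximum. For that we have a pathwise statement. Let
\begin{equation}\label{eq:gaf}
 \varphi(z)\coloneqq\sqrt{\frac2b}\sum_{m\ge1}\frac{\mathcal N_m}{\sqrt m}z^m,\qquad G_N(\theta)\coloneqq\RE\varphi(e^{-\delta+i\theta}),
\end{equation}
where the $\mathcal N_m$ are independent standard complex Gaussians.

\begin{theorem}\label{thm:coupling}
Take $b>0$. The polynomials $P_N$ and the function $\varphi$ can be defined on one probability space so that, for all $N\ge2$, all profiles $h$, all $\beta>0$ and all finite non-zero measures $\mu$,
\begin{align}
 \E\Bigl|\sup(L_N+h)-\sup(G_N+h)\Bigr|&\le C(b),\label{eq:cmax}\\
 \E\Bigl|\log\int|P_N|^{2\beta}d\mu-\log\int e^{2\beta G_N}d\mu\Bigr|&\le C(b,\beta).\label{eq:cfree}
\end{align}
\end{theorem}

Define $\IM\log P_N$ as the sum of the principal arguments of the factors of $P_N$, a vanishing factor contributing $0$. Its increment over an arc is $-\pi$ times the centred number of eigenvalues in that arc.

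\begin{theorem}\label{thm:arg}
Theorems~\ref{thm:mom} and~\ref{thm:hit} remain true if $L_N$ is replaced by $\IM\log P_N$, and accordingly $|P_N|^{2\beta}$ by $e^{2\beta\IM\log P_N}$.
\end{theorem}

As an illustration, take an integer $r\ge2$ and the Cantor set
\[
 E_r\coloneqq\Bigl\{2\pi\sum_{j\ge0}\epsilon_j2^{-rj-1}:\epsilon_j\in\{0,1\}\Bigr\},
\]
of dimension $D=1/r$. Let $\mu_r$ be the measure obtained by choosing the digits $\epsilon_j$ independently and uniformly.

\begin{corollary}\label{cor:cantor}
Let $b=2$, and let $N=2^n\to\infty$ with $r\mid n$. For integer $k\ge2$ and real $\beta>0$,
\[
 \mom^{\rm circ}_N(k,\beta;\mu_r)\asymp
 \begin{cases}
 N^{k\beta^2},&\text{if }k\beta^2<D,\\
 N^D\log N,&\text{if }k\beta^2=D,\\
 N^{k^2\beta^2-D(k-1)},&\text{if }k\beta^2>D.
 \end{cases}
\]
If $m_N\coloneqq\sqrt D\log N-\frac{3}{4\sqrt D}\log\log N$, then $\E|\max_{E_r}L_N-m_N|=O(1)$. Moreover, for some $c=c(r)>0$,
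\[
 \PP\Bigl(\max_{E_r}L_N>m_N+y\Bigr)\asymp ye^{-2\sqrt D\,y},\qquad 1\le y\le c\sqrt{\log N}.
\]
\end{corollary}

\subsection{Structure of proof}\label{sec:structure}

It is instructive to begin with $k=2$ and $b=2$. Put $w_l=\mu(I_l)$, and let $\lcl(l,l')$ be the level of the last common ancestor of $l$ and $l'$. By~\cite{CK,Fahs} and a direct calculation,
\begin{align*}
 \mom^{\rm circ}_N(2,\beta;\mu)&\asymp N^{2\beta^2}\iint\bigl(|e^{i\theta}-e^{i\theta'}|+N^{-1}\bigr)^{-2\beta^2}d\mu(\theta)d\mu(\theta'),\\
 \mom^{\rm tree}_n(2,\beta;\mu)&=2^{2\beta^2n}\sum_{l,l'}w_lw_{l'}2^{2\beta^2\lcl(l,l')}.
\end{align*}
The first formula extends to all integers $k$ by Fahs~\cite{Fahs}, and as an upper bound to all $b$ by~\cite{AN}. These are the closest earlier results that allow arbitrary $\mu$. No such expansion is available for non-integer $k$ or for $p_N(h)$.

The example also shows a second difficulty. The two kernels are not comparable, since adjacent leaves may separate at the root. Keating and Wong~\cite[\S1.4]{KW} observed that, for this reason, Gaussian comparison with the tree gives a bound in one direction only. For $k=2$ one recovers the other direction by applying $2ww'\le w^2+w'^2$ to adjacent dyadic arcs. The following object lets us use this inequality for every $k$.

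\begin{definition}
Number the vertices at level $j\geq1$ from left to right by $1,\dots,2^j$, and pair $2i$ with $2i+1$ modulo $2^j$. The \emph{glued walk} $\tX$ is defined in the same way as $X$, except that the two vertices of each pair carry the same variable. We write $\tq_n(h)\coloneqq\PP(\max_l(\tX(l)+h_l)>0)$.
\end{definition}

Let $d(l,l')$ be the distance in $\mathbb Z/2^n\mathbb Z$. Then
\begin{equation}\label{eq:cov}
 \Cov\bigl(\tX(l),\tX(l')\bigr)=\sigma^2\bigl(n-\log_2(1+d(l,l'))\bigr)+O(1).
\end{equation}
Indeed, leaves sharing their variable at level $j$ satisfy $d(l,l')<2^{n-j+1}$, which gives the upper bound. For the lower bound, note that the cyclically consecutive leaves $l$ and $l+1$ have different variables on at most one level, and that this level is at most $j$ only if $2^{n-j}\mid l$. So two leaves with $d(l,l')\le2^{n-j}$ share all but at most one of their first $j$ variables. The glued walk therefore has the covariance of a field on the circle, as does the modified branching random walk of~\cite{BZ}, but it stays much closer to the tree.

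The proof has three parts.
\begin{itemize}
\item Gluing changes hitting probabilities and moments by bounded factors (section~\ref{sec:glue}).
\item For any profile, the expected number of leaves within $m$ of the maximum is $e^{O(m)}$ (section~\ref{sec:near}). This lets us replace a maximum by a partition function at one fixed temperature.
\item $L_N$ is bounded above, and in an averaged sense below, by values of an orthogonal polynomial inside the disc. Their partition functions are within a bounded error of Gaussian ones (sections~\ref{sec:disc} and~\ref{sec:transfer}).
\end{itemize}

\section{Proof details}

Constants $c,C$, and those implied by $O$, $\ll$ and $\asymp$, may depend on $b$ and on fixed exponents such as $k,s,A$. They never depend on $N$, on the weights, or on the profile.

\subsection{The glued walk and the tree}\label{sec:glue}

The first lemma rests on the sharpness of the second moment method for Markov chains, and hence for trees; see~\cite{Lyons,BPP,Salisbury}.

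\begin{lemma}\label{lem:hit}
Give the leaves independent standard exponential marks. Let $\mathbf x(l)\in\mathbb R^{n+1}$ list the $n$ variables on the path to $l$, followed by the mark of $l$. Define $\widetilde{\mathbf x}(l)$ likewise for the glued walk. For any Borel sets $B_l$,
\[
 \PP\bigl(\widetilde{\mathbf x}(l)\in B_l\text{ for some }l\bigr)\ge\tfrac14\PP\bigl(\mathbf x(l)\in B_l\text{ for some }l\bigr).
\]
\end{lemma}

\begin{proof}
Let $\tau$ be the least $l$ with $\mathbf x(l)\in B_l$, and suppose that $p\coloneqq\PP(\tau<\infty)>0$. Put $\psi_l(\mathbf y)\coloneqq\PP(\tau=l\mid\mathbf x(l)=\mathbf y)$, a function vanishing off $B_l$, and
\[
 \Psi\coloneqq\sum_l\psi_l(\mathbf x(l)),\qquad\widetilde\Psi\coloneqq\sum_l\psi_l(\widetilde{\mathbf x}(l)).
\]
Both have mean $p$. Given $\mathbf x(l)$, the vectors to the left of $l$ are independent of those to its right. Hence
\[
 \E\Psi^2\le2\sum_{l\le l'}\E\bigl[\psi_l(\mathbf x(l))\psi_{l'}(\mathbf x(l'))\bigr]=2\sum_{l\le l'}\E\bigl[\mathbf 1_{\tau=l}\,\psi_{l'}(\mathbf x(l'))\bigr]\le2p.
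\]

Let $\psi_l^{(j)}$ be $\psi_l$ with the coordinates after the $j$th integrated out. For a vertex $v$ at level $j$, let $g_v$ be the sum of $\psi^{(j)}_l-\psi_l^{(j-1)}$ over the leaves below $v$, evaluated on the path to $v$. We regard the marks as an extra level, with one vertex for each leaf and no pairing. Then $\Psi-p=\sum_vg_v$, and similarly $\widetilde\Psi-p=\sum_v\widetilde g_v$, where $\widetilde g_v$ has the law of $g_v$. Each term has mean zero in its last variable. So the $g_v$ are orthogonal, and $\widetilde g_v,\widetilde g_{v'}$ are orthogonal for $v\neq v'$ unless $v,v'$ are paired. It follows that $\Var\widetilde\Psi\le2\Var\Psi$, so $\E\widetilde\Psi^2\le4p$. By Cauchy--Schwarz, $\PP(\widetilde\Psi>0)\ge p/4$.
\end{proof}

\begin{proposition}\label{prop:glue}
For every profile, $\frac14q_n(h)\le\tq_n(h)\le q_n(h)$. For fixed $k,s>0$ and all $w_l\ge0$, the sums $Z=\sum_lw_le^{sX(l)}$ and $\tZ=\sum_lw_le^{s\tX(l)}$ satisfy $\E\tZ^k\asymp\E Z^k$.
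\end{proposition}

Gluing preserves variances and can only increase covariances. Slepian's inequality therefore gives $\tq_n\le q_n$, and lemma~\ref{lem:hit} gives $\tq_n\geq q_n/4$. Kahane's convexity inequality~\cite{Kahane} gives
\begin{equation}\label{eq:kahane}
 \E\tZ^k\le\E Z^k\quad(0<k\le1),\qquad\E\tZ^k\ge\E Z^k\quad(k\ge1).
\end{equation}
It remains to reverse these inequalities for $k\ne1$.

\subsubsection{Range: $0<k<1$}
Apply lemma~\ref{lem:hit} to the events that the mark of $l$ is less than $tw_le^{sX(l)}$. This gives $\E[1-e^{-t\tZ}]\ge\frac14\E[1-e^{-tZ}]$ for all $t>0$. Integrating against $t^{-k-1}dt$ yields $\E\tZ^k\ge\frac14\E Z^k$.

\subsubsection{Range: $k>1$}
We halve the exponent by passing to the square function, a device used for cascades in~\cite{HQW}. For this we allow weights on all vertices, so that $Z=\sum_vw_ve^{sX(v)}$. We claim that $\E\tZ^k\ll\E Z^k$ for all $k,s>0$. For $k\le1$ this is Kahane's inequality again. So let $k>1$, and assume the claim for $(k/2,2s)$.

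Write $\omega=\E e^{s\xi_v}$, let $v^-$ be the parent of $v$, and let $|v|$ be its level. Put $c_v=\sum_{v'}w_{v'}\omega^{|v'|-|v|}$, the sum being over $v$ and its descendants. Reveal the variables one at a time, level by level. The martingale differences of $Z$ are
\[
 \Delta_v=c_v\bigl(e^{sX(v)}-\omega e^{sX(v^-)}\bigr).
\]
Those of $\tZ$ are sums of two such expressions, with $\tX$ in place of $X$. Burkholder's inequality~\cite{Burkholder} states that, for $k>1$, a centred martingale and its square function have comparable $L^k$ norms. Together with the inductive hypothesis it gives
\begin{align*}
 \E|\tZ-\E\tZ|^k&\ll\E\Bigl(\sum_vc_v^2\bigl(e^{2s\tX(v)}+e^{2s\tX(v^-)}\bigr)\Bigr)^{k/2}\\
 &\ll\E\Bigl(\sum_vc_v^2\bigl(e^{2sX(v)}+e^{2sX(v^-)}\bigr)\Bigr)^{k/2}
 \ll\E\Bigl(\sum_v\Delta_v^2\Bigr)^{k/2}+\E\Bigl(\sum_vA_v\Bigr)^{k/2},
\end{align*}
where $A_v=c_v^2e^{2sX(v^-)}$.

We show that the last term is bounded by the one before it. Let $\chi_v$ indicate that $|e^{s\xi_v}-\omega|$ exceeds its median, so that $\Delta_v^2\gg\chi_vA_v$. Let $U_v$ and $U_v'$ be the partial sums, up to and including $v$, of $A_v$ and of $\chi_vA_v$, and let $U,U'$ be the full sums. Put $p=k/2$. Since $1-x^p\asymp1-x$ on $[0,1]$, telescoping gives $U^p\asymp\sum_vA_vU_v^{p-1}$, with zero summands omitted, and likewise for $U'$. Both $A_v$ and $U_v$ are known before $\xi_v$ is revealed, so
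\[
 \E U^p\asymp\E\sum_v\chi_vA_vU_v^{p-1}.
\]
If $p\le1$, we use $U_v^{p-1}\le(U_v')^{p-1}$. If $p>1$, the right hand side is at most $\E[U'U^{p-1}]$ and we use H\"older's inequality. In both cases $\E U^p\ll\E(U')^p$, as required.

Finally, $\E(\sum_v\Delta_v^2)^{k/2}\ll\E Z^k$ by Burkholder's inequality, and $(\E\tZ)^k=(\E Z)^k\le\E Z^k$. This proves the claim, and with it proposition~\ref{prop:glue}.\qed

\subsection{Leaves near the maximum}\label{sec:near}

Fix a profile $h$ and $A>0$, and write
\[
 Y_l\coloneqq\tX(l)+h_l,\qquad M\coloneqq\max_lY_l,\qquad\varepsilon\coloneqq N^{-A}.
\]
Exponential bounds for the number of near-maxima of the planar free field were proved in~\cite{DZ}. We need a bound valid for every profile, and so must prove it without knowing the size of $M$.

\begin{lemma}\label{lem:count}
There is $\gamma=\gamma(b,A)>0$ such that, for all integers $m\ge1$ and all $x\in[-\infty,\infty)$,
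\[
 \E\,\#\bigl\{l:Y_l>\max(M,x)-m\bigr\}\le e^{\gamma m}\bigl(\PP(M>x)+\varepsilon\bigr).
\]
\end{lemma}

\begin{proof}
The idea is to raise a counted leaf above the maximum by shifting the last part of its path, and then to bound the number of ways in which the resulting configuration can arise.

If $m>n$ the bound is trivial for large $\gamma$, since there are $2^n$ leaves and $\varepsilon\ge4^{-An}$. Let $m\le n$, and put $\cJ=\{m,2m,4m,\dots\}\cap[1,n]$. Let $H_J(l)$ be the sum of the last $J$ variables on the path to $l$. Choose $K_0>0$ with $e^{-K_0^2/4\sigma^2}=4^{-A-1}$, so that
\begin{equation}\label{eq:steep}
 \PP\bigl(H_J(l)>K_0J\bigr)\le4^{-2(A+1)J}.
\end{equation}
For $K\in[K_0,K_0+1]$, let $\mathcal E(l,J,K)$ be the event that $Y_l>\max(M,x)-m$ and that $J$ is the least element of $\cJ$ with $H_J(l)\le KJ$. As $\max\cJ>n/2$, by \eqref{eq:steep} the expected number of leaves for which there is no such element is at most $\varepsilon$. It therefore suffices to bound
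\begin{equation}\label{eq:sum}
 \int_{K_0}^{K_0+1}\sum_{l}\sum_{J\in\cJ}\PP\bigl(\mathcal E(l,J,K)\bigr)\,dK.
\end{equation}

Add $m/J$ to each of the last $J$ variables of $l$, and let $\mathcal E'(l,J,K)$ be the image of $\mathcal E(l,J,K)$ under this translation. On $\mathcal E(l,J,K)$, the ratio of the Gaussian density before the translation to that after it is
\[
 \exp\Bigl(\frac{2mH_J(l)+m^2}{2J\sigma^2}\Bigr)\le e^{(K_0+2)m/\sigma^2}.
\]
Hence $\PP(\mathcal E)\le e^{(K_0+2)m/\sigma^2}\PP(\mathcal E')$.

In any configuration, let $l^*$ be the least leaf attaining the maximum. Call $l$ a \emph{candidate} for $l'$ if either $d(l,l')<2^m$, or $H_{J'}(l)>K_0J'$, where $J'$ is the largest element of $\cJ$ not exceeding $\log_2d(l,l')$. Every configuration in $\mathcal E'(l,J,K)$ has the following properties:
\begin{enumerate}
\item[(i)] $H_{J'}(l)>KJ'$ for all $J'\in\cJ$ with $J'<J$, and $H_J(l)\le KJ+m$;
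\item[(ii)] $M>x$, and $l$ is a candidate for $l^*$.
\end{enumerate}
Property (i) is immediate. For (ii), the new value of $Y_l$ exceeds both $x$ and the old maximum. So the new $l^*$ uses one of the shifted variables, whence $d(l,l^*)<2^J$, and (i) shows that $l$ is a candidate.

Fix a configuration and a leaf $l$. For given $K$, at most one $J$ satisfies both (i) and $H_J(l)\le KJ$. For any other $J$ satisfying (i), $K$ lies in the interval $[(H_J(l)-m)/J,H_J(l)/J)$, of length $m/J$. So the number of $J$ satisfying (i), averaged over $K$, is at most $1+\sum_{J\in\cJ}m/J\le3$. Thus \eqref{eq:sum} is at most
\[
 3e^{(K_0+2)m/\sigma^2}\sum_{l'}\sum_l\PP\bigl(l^*=l',\ Y_{l'}>x,\ l\text{ is a candidate for }l'\bigr).
\]

Now fix $l'$ and condition on its $n$ variables. The event $\{l^*=l',Y_{l'}>x\}$ is decreasing in the remaining variables. At most $2^{m+1}$ leaves have $d(l,l')<2^m$. For each $\rho\ge m$, at most $2^{\rho+1}$ leaves have $\lfloor\log_2d(l,l')\rfloor=\rho$. For such a leaf $\rho/2<J'\le\rho$, so $H_{J'}(l)$ involves no variable of $l'$. Its being a candidate is therefore an increasing event in the remaining variables, of probability at most $4^{-\rho}$ by \eqref{eq:steep}. By the Harris inequality, an increasing and a decreasing event are negatively correlated under a product measure. The double sum is consequently at most $(2^{m+1}+4)\PP(M>x)$.
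\end{proof}

We record two consequences. If $M>x-m$ then the maximising leaf is counted, so
\begin{equation}\label{eq:shift}
 \PP(M>x-m)\le e^{\gamma m}\bigl(\PP(M>x)+\varepsilon\bigr).
\end{equation}
Next, put $\tS_s\coloneqq s^{-1}\log\sum_le^{sY_l}$. Grouping the leaves by their distance from the maximum gives, for $s\ge\gamma+1$,
\begin{equation}\label{eq:freeze}
 \E\bigl[e^{s(\tS_s-M)};M>x\bigr]\le\sum_{m\ge1}e^{-s(m-1)+\gamma m}\bigl(\PP(M>x)+\varepsilon\bigr)\ll\PP(M>x)+\varepsilon.
\end{equation}

\subsection{The polynomial inside the disc}\label{sec:disc}

We use the following known construction. Let $\alpha_0,\alpha_1,\dots$ be independent and rotation invariant, with $\PP(|\alpha_j|^2>x)=(1-x)^{b(j+1)/2}$ for $x\in[0,1]$. Let $\eta$ be independent of them and uniform on $[0,2\pi)$. Put $\Phi_0=\Phi_0^*=1$ and
\[
 \Phi_{j+1}=z\Phi_j-\overline{\alpha_j}\Phi_j^*,\qquad\Phi^*_{j+1}=\Phi_j^*-\alpha_jz\Phi_j,\qquad B_j\coloneqq z\Phi_j/\Phi_j^*.
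\]
The polynomial $\Phi_j^*$ has degree at most $j$ and no zeros in the closed unit disc. Let $\varphi_j$ be its logarithm there, with $\varphi_j(0)=0$. One has $|B_j(z)|\le|z|$ in the disc and $|B_j|=1$ on the circle. We need two facts, both of which are stated in~\cite[\S1.2]{LN}.
\begin{itemize}
\item (Killip and Nenciu~\cite{KN}.) The characteristic polynomial may be realised as
\begin{equation}\label{eq:KN}
 P_N(\theta)=\Phi_{N-1}^*(e^{i\theta})\bigl(1-e^{i\eta}B_{N-1}(e^{i\theta})\bigr).
\end{equation}
\item (Chhaibi and Najnudel~\cite[\S3]{CN}.) Almost surely $\varphi_j$ converges in the open disc to a function $\varphi$ with the law in \eqref{eq:gaf}.
\end{itemize}
This is the coupling of theorem~\ref{thm:coupling}. Put $\cF\coloneqq\sigma(\alpha_0,\dots,\alpha_{N-2},\eta)$, and
\[
 V(a,\theta)\coloneqq\RE\varphi_{N-1}(e^{-a+i\theta}),\qquad G(a,\theta)\coloneqq\RE\varphi(e^{-a+i\theta}).
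\]
Both functions are harmonic on the half-plane $a>0$.

Conditional exponential moments of $\varphi-\varphi_j$ are studied in~\cite{CN,LN} in order to pass to the limit $|z|\to1$. The version we need is uniform when $1-|z|\asymp1/N$.

\begin{lemma}\label{lem:future}
For fixed $u\in\mathbb C$ and all $z=e^{-a+i\theta}$ with $\delta/2\le a\le3\delta$,
\[
 \E\Bigl[\bigl|e^{u(\varphi(z)-\varphi_{N-1}(z))}\bigr|\Bigm|\cF\Bigr]\le C(b,u).
\]
\end{lemma}

\begin{proof}
Put $\varrho=|z|$, so that $1-\varrho^2\ge1/(2N)$. At the point $z$ the recursion reads
\[
 \varphi_{j+1}=\varphi_j+\log(1-\alpha_jB_j),\qquad B_{j+1}=z\,\frac{B_j-\overline{\alpha_j}}{1-\alpha_jB_j}.
\]
We claim that, for $j\ge N-1$ and $|\zeta|\le\varrho$,
\begin{equation}\label{eq:taylor}
 \E\bigl|(1-\alpha_j\zeta)^u\bigr|\le1+\frac{C_1|\zeta|^2}{j},\qquad
 \E\Bigl[\bigl|(1-\alpha_j\zeta)^{u-2}\bigr|\,|\zeta-\overline{\alpha_j}|^2\Bigr]\le|\zeta|^2+\frac{C_1}j.
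\end{equation}
Expand about $\alpha_j=0$. The linear terms have mean zero. The remainders are $O(|\alpha_j|^2(1-\varrho|\alpha_j|)^{-p})$ with $p=|u|+4$, and the first carries an additional factor $|\zeta|^2$. If $t\coloneqq b(j+1)/2\ge2p$, then
\[
 \E\bigl[|\alpha_j|^2(1-\varrho|\alpha_j|)^{-p}\bigr]\le\frac{2^pt}{(t-p)(t-p+1)}\ll\frac1j.
\]
If $t<2p$, then $j$ and $N$ are bounded, so $1-\varrho\gg1$ and the expectation is again $O(1/j)$. This proves \eqref{eq:taylor}.

Let $c_j=C_1/(j(1-\varrho^2))$, so that $C_1/j+\varrho^2c_{j+1}\le c_j$, and put $\Pi_j=|e^{u\varphi_j}|(1+c_j|B_j|^2)$. By \eqref{eq:taylor},
\[
 \E[\Pi_{j+1}\mid\alpha_0,\dots,\alpha_{j-1},\eta]\le|e^{u\varphi_j}|\Bigl(1+c_j|B_j|^2+\frac{C_1c_j}{j}\Bigr)\le\Bigl(1+\frac{C_1c_j}j\Bigr)\Pi_j.
\]
Both $c_{N-1}$ and $\sum_{j\ge N-1}c_j/j$ are $O(1)$. Iteration and Fatou's lemma finish the proof.
\end{proof}

We next return to the unit circle. The zeros of $P_N$ rule out a pointwise lower bound, so we introduce a small random rotation. Let $\vartheta$ be uniform on $[-\delta,\delta]$ and independent of everything else. By rotation invariance, $L_N(\cdot+\vartheta)$ has the same law as $L_N$. Write $\alpha=(\alpha_j)_{j\ge0}$.

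\begin{lemma}\label{lem:boundary}
There is an absolute constant $\kappa$ such that, with
\[
 W(a,\theta)\coloneqq(1+\kappa)V(a,\theta)-\kappa V(a+\delta,\theta),
\]
we have for every $\theta$
\begin{gather}
 L_N(\theta)\le V(\delta,\theta)+2,\label{eq:upper}\\
 \E[L_N(\theta+\vartheta)\mid\alpha]\ge W(\delta,\theta)-\kappa,\label{eq:lowermean}\\
 \PP\bigl(L_N(\theta+\vartheta)\ge W(\delta,\theta)-\kappa\bigm|\alpha\bigr)\ge\tfrac16.\label{eq:lowerprob}
\end{gather}
\end{lemma}

\begin{proof}
Fix $\alpha$. Put $\widehat V=V+Na/2$ and $\Lambda=\partial_a\widehat V$. Each factor $1-\zeta z$ of $\Phi_{N-1}^*$ contributes $\RE\frac{\zeta z}{1-\zeta z}>-\frac12$ to $\partial_aV$. So $\Lambda$ is a positive bounded harmonic function on $a\ge0$. In particular $V(0,\theta)\le\widehat V(\delta,\theta)\le V(\delta,\theta)+1$, and \eqref{eq:KN} gives \eqref{eq:upper}.

Set
\begin{equation}\label{eq:Q}
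 Q\coloneqq\int_\delta^{2\delta}\Lambda(a,\theta)\,da\le V(2\delta,\theta)-V(\delta,\theta)+1.
\end{equation}
The Poisson kernel $\mathcal P_a(t)=a/(\pi(a^2+t^2))$ satisfies $\mathcal P_\delta\ge1/(2\pi\delta)$ on $[-\delta,\delta]$. Hence $\E_\vartheta\Lambda(a,\theta+\vartheta)\le\pi\Lambda(a+\delta,\theta)$. Integrating over $0\le a\le\delta$, we see that
\[
 T_1\coloneqq\widehat V(\delta,\theta+\vartheta)-V(0,\theta+\vartheta)
\]
is non-negative and has mean at most $\pi Q$.

For $|t|\le\delta$, Harnack's inequality and its gradient form $|\nabla\Lambda|\le\Lambda/a$ give
\[
 |\partial_\theta^2\widehat V(\delta,\theta+t)|=|\partial_a\Lambda(\delta,\theta+t)|\le\delta^{-1}\Lambda(\delta,\theta+t)\le C_2\delta^{-2}Q,
\]
with $C_2$ absolute. Put $T_2=\vartheta\,\partial_\theta V(\delta,\theta)$ and $T_3=\log|1-e^{i\eta}B_{N-1}(e^{i(\theta+\vartheta)})|$. By Taylor's theorem and \eqref{eq:KN},
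\[
 L_N(\theta+\vartheta)\ge V(\delta,\theta)-C_2Q-T_1+T_2+T_3.
\]
The variables $T_2$ and $T_3$ have mean zero. With probability at least $\frac12-\frac14$ we have both $T_2\ge0$ and $T_1\le4\pi Q$. Given $\vartheta$, we have $T_3\ge0$ with probability $\frac23$. In view of \eqref{eq:Q}, the choice $\kappa=C_2+4\pi$ gives \eqref{eq:lowermean} and \eqref{eq:lowerprob}.
\end{proof}

\subsection{Transfer to the glued walk}\label{sec:transfer}

Let $\mathcal R$ be the disjoint union of the rectangles
\[
 R_l\coloneqq[\tfrac\delta2,\tfrac{3\delta}2]\times[2\pi(l-1)\delta-\tfrac\delta2,\,2\pi l\delta+\tfrac\delta2].
\]
We regard $V,W,G$ as functions on $\mathcal R$, and $\tX$ as the function equal to $\tX(l)$ on $R_l$. For a finite non-zero measure $\nu$ on $\mathcal R$, a function $\Gamma$ and $s>0$, put
\[
 S_s(\Gamma,\nu)\coloneqq\frac1s\log\int e^{s\Gamma}d\nu.
\]
Let $\langle\cdot\rangle_\Gamma$ denote the average for the probability measure proportional to $e^{s\Gamma}d\nu$. Note that $S_s(\tX,\nu)$ depends only on the masses $\nu(R_l)$.

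Call a continuous centred Gaussian field \emph{logarithmic} if its covariance between points of $R_l$ and $R_{l'}$ is given by the right hand side of \eqref{eq:cov}, for all rectangles charged by $\nu$. Since
\[
 \Cov\bigl(G(a,\theta),G(a',\theta')\bigr)=-b^{-1}\log\bigl|1-e^{-a-a'+i(\theta-\theta')}\bigr|,
\]
the fields $G$ and $(1+\kappa)G(a,\theta)-\kappa G(a+\delta,\theta)$ are logarithmic.

Call a positive function $f$ on $\mathbb R$ \emph{$\lambda$-regular} if $|f'|\le\lambda f$ and $|f''|\le\lambda^2f$. Then $f(x+y)\le e^{\lambda|y|}f(x)$. Examples are $1$, $e^{\lambda x}$ and $f_\lambda(x)\coloneqq(1+e^{-\lambda x})^{-1}$. For random variables $S,S'$ we write $S\approx S'$ if, for every $\lambda>0$ and every smooth $\lambda$-regular $f$ with antiderivative $F$,
\begin{equation}\label{eq:approx}
 \E f(S)\asymp\E f(S')\qquad\text{and}\qquad|\E F(S)-\E F(S')|\ll\E f(S).
\end{equation}
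Here the constants may depend on $f$ only through $\lambda$. The relation is symmetric and transitive. With $f=1$ it gives $\E S=\E S'+O(1)$.

\begin{proposition}\label{prop:transfer}
Fix $s>0$. If $\Gamma$ is a logarithmic field, or $V$, or $W$, then $S_s(\Gamma,\nu)\approx S_s(\tX,\nu)$, uniformly in $N$ and $\nu$. Moreover $\E|S_s(G,\nu)-S_s(V,\nu)|\ll1$.
\end{proposition}

\begin{proof}
First let $\Gamma$ be logarithmic. We use Kahane's interpolation~\cite{Kahane}. Take $\tX$ independent of $\Gamma$, and put $\Gamma_\tau=\sqrt\tau\,\Gamma+\sqrt{1-\tau}\,\tX$ and $S=S_s(\Gamma_\tau,\nu)$. The difference $\mathcal D$ between the covariances of $\Gamma$ and $\tX$ is $O(1)$. For $g\in\{f,F\}$, Gaussian integration by parts gives
\[
 \frac{d}{d\tau}\E g(S)=\frac12\E\Bigl[sg'(S)\bigl\langle\mathcal D(t,t)-\mathcal D(t,t')\bigr\rangle_{\Gamma_\tau}+g''(S)\bigl\langle\mathcal D(t,t')\bigr\rangle_{\Gamma_\tau}\Bigr],
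\]
where $t,t'\in\mathcal R$ are sampled independently. In both cases the right hand side is $O(\E f(S))$. The case $g=f$ and Gr\"onwall's inequality give the first part of \eqref{eq:approx}. The case $g=F$ then gives the second.

Now consider $V$, which is $\cF$-measurable. The difference $T=S_s(G,\nu)-S_s(V,\nu)$ satisfies $e^{sT}=\langle e^{s(G-V)}\rangle_V$. For real $u$ with $|u|\ge s$, Jensen's inequality gives $e^{uT}\le\langle e^{u(G-V)}\rangle_V$. By lemma~\ref{lem:future}, therefore,
\[
 \E[e^{u|T|}\mid\cF]\ll1\qquad\text{for each fixed }u>0,
\]
and hence also $\E[e^{-u|T|}\mid\cF]\gg1$. This proves the last assertion. For $\lambda$-regular $f$ we have
\[
 e^{-\lambda|T|}\le\frac{f(x+T)}{f(x)}\le e^{\lambda|T|},\qquad|F(x+T)-F(x)|\le|T|e^{\lambda|T|}f(x).
\]
Taking $x=S_s(V,\nu)$ and conditioning on $\cF$ shows that $S_s(V,\nu)\approx S_s(G,\nu)$. The same argument compares $W$ with $(1+\kappa)G(a,\theta)-\kappa G(a+\delta,\theta)$, using lemma~\ref{lem:future} together with Cauchy--Schwarz.
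\end{proof}

\subsection{Proof of Theorem~\ref{thm:mom}}

Put $s=2\beta$ and $f(x)=e^{ksx}$. Regard $\mu$ as a measure on $\mathcal R$ by sending $\theta\in I_l$ to $(\delta,\theta)\in R_l$. Then $\mom_N^{\rm circ}(k,\beta;\mu)=\E f(S_s(L_N,\mu))$. By \eqref{eq:upper},
\begin{equation}\label{eq:Supper}
 S_s(L_N,\mu)\le S_s(V,\mu)+2.
\end{equation}
In the other direction, Jensen's inequality gives
\[
 S_s(L_N(\cdot+\vartheta),\mu)\ge S_s(W,\mu)+\langle L_N(\cdot+\vartheta)-W\rangle_W,
\]
so that, by \eqref{eq:lowermean},
\begin{equation}\label{eq:Slower}
 \E\bigl[S_s(L_N(\cdot+\vartheta),\mu)\bigm|\alpha\bigr]\ge S_s(W,\mu)-\kappa.
\end{equation}
Since $f$ is convex and increasing, and $L_N(\cdot+\vartheta)$ has the law of $L_N$,
\[
 \E f(S_s(W,\mu))\ll\mom_N^{\rm circ}(k,\beta;\mu)\ll\E f(S_s(V,\mu)).
\]
By proposition~\ref{prop:transfer}, both outer terms are comparable to $\E(\sum_l\mu(I_l)e^{s\tX(l)})^k$. Proposition~\ref{prop:glue} completes the proof.\qed

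\subsection{Proof of Theorem~\ref{thm:hit}}\label{sec:proofhit}

We keep the notation of section~\ref{sec:near}, and write $\tq=\tq_n(h)=\PP(M>0)$. By proposition~\ref{prop:glue} it suffices to compare $p_N(h)$ with $\tq$. Put $\lambda=\gamma+1$ and $s=4\lambda$.

Let $f$ be either $f_\lambda$ or $f_{2\lambda}$. By \eqref{eq:shift},
\[
 \E f(M)\le\tq+\sum_{m\ge1}e^{-\lambda(m-1)}\PP(M>-m)\ll\tq+\varepsilon.
\]
Integrating \eqref{eq:freeze} against $f'(x)\,dx$ then gives $\E[e^{s(\tS_s-M)}f(M)]\ll\tq+\varepsilon$. As $f$ is $(s/2)$-regular, both $f(\tS_s)$ and $F(\tS_s)-F(M)$ are $O(e^{s(\tS_s-M)}f(M))$. Since $M\le\tS_{2s}\le\tS_s$, we obtain
\begin{equation}\label{eq:ref}
 \tfrac12\tq\le\E f(\tS_{2s})\le\E f(\tS_s)\ll\tq+\varepsilon,\qquad\E\bigl[F(\tS_s)-F(\tS_{2s})\bigr]\ll\tq+\varepsilon.
\end{equation}

\subsubsection{The upper bound}
Let $\nu_s$ be uniform on each $R_l$, with mass $e^{sh_l}$. Thus $S_s(\tX,\nu_s)=\tS_s$. If $\Gamma$ is harmonic then $e^{s\Gamma}$ is subharmonic. For $\theta\in I_l$, the disc of radius $\delta/2$ about $(\delta,\theta)$ lies in $R_l$ and covers a fixed proportion of it. Hence
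\begin{equation}\label{eq:subharm}
 \sup_\theta\bigl(\Gamma(\delta,\theta)+h(\theta)\bigr)\le S_s(\Gamma,\nu_s)+C.
\end{equation}
By \eqref{eq:upper}, \eqref{eq:subharm} for $\Gamma=V$, proposition~\ref{prop:transfer} and \eqref{eq:ref},
\[
 p_N(h)\le\PP\bigl(S_s(V,\nu_s)>-C-2\bigr)\ll\E f_\lambda\bigl(S_s(V,\nu_s)\bigr)\ll\tq+\varepsilon.
\]

\subsubsection{The lower bound}
For each $l$ with $h_l>-\infty$, choose $t_l\in I_l$ with $h(t_l)\ge h_l-1$. Put
\[
 M'\coloneqq\max_l\bigl(W(\delta,t_l)+h_l\bigr),\qquad S'_s\coloneqq\frac1s\log\sum_le^{s(W(\delta,t_l)+h_l)},\qquad T\coloneqq S_s'-S_{2s}'\ge0.
\]
Proposition~\ref{prop:transfer}, applied to atomic measures, gives $S'_s\approx\tS_s$ and $S'_{2s}\approx\tS_{2s}$. The inequality $\sum_l x_l^2\le(\max_lx_l)\sum_lx_l$ gives
\begin{equation}\label{eq:convex}
 M'\ge2S'_{2s}-S'_s=S'_{2s}-T.
\end{equation}

Suppose that $\tq\ge\varepsilon$, and let $F$ be an antiderivative of $f_{2\lambda}$. It is convex, so \eqref{eq:approx} and \eqref{eq:ref} yield
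\begin{gather*}
 \E f_{2\lambda}(S'_{2s})\ge c\,\tq,\qquad\E f_\lambda(S_{2s}')\le C\tq,\\
 \E\bigl[Tf_{2\lambda}(S'_{2s})\bigr]\le\E\bigl[F(S'_s)-F(S'_{2s})\bigr]\le C\tq.
\end{gather*}
For $x\le-y\le0$ we have $f_{2\lambda}(x)\le2e^{-\lambda y}f_\lambda(x)$. Since $f_{2\lambda}\le1$, it follows that
\[
 \PP\bigl(S'_{2s}>-y,\ T\le y\bigr)\ge\bigl(c-2Ce^{-\lambda y}-C/y\bigr)\tq.
\]
Fix $y$ so large that the bracket is at least $c/2$. By \eqref{eq:convex}, $\PP(M'>-2y)\gg\tq$.

The leaf attaining $M'$ is determined by $\alpha$, so we may apply \eqref{eq:lowerprob} at the corresponding point $t_l$. For a fixed integer $m\ge2y+\kappa+1$ this gives $p_N(h+m)\gg\tq$. We have thus shown that $\tq_n(h)\ll p_N(h+m)+\varepsilon$ for every profile, the case $\tq<\varepsilon$ being trivial. Applying this to $h-m$, and using \eqref{eq:shift} with $x=m$, we conclude that
\[
 \tq_n(h)\ll\tq_n(h-m)+\varepsilon\ll p_N(h)+\varepsilon.
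\]
This completes the proof of theorem~\ref{thm:hit}.\qed

\subsection{Proof of Theorem~\ref{thm:coupling}}

Since $|x|=2x_+-x$, it is enough to show for each difference that its positive part has bounded mean, and that its mean is bounded below.

For \eqref{eq:cfree}, take $s=2\beta$. The positive part is controlled by \eqref{eq:Supper} and the last assertion of proposition~\ref{prop:transfer}. By \eqref{eq:Slower} and the same proposition,
\[
 \E S_s(L_N,\mu)\ge\E S_s(W,\mu)-\kappa\ge\E S_s(G,\mu)-C.
\]

For \eqref{eq:cmax}, use the notation of section~\ref{sec:proofhit} with $A=1$. Choose, from a fixed countable set, an $\cF$-measurable point $\theta^*$ at which $V(\delta,\cdot)+h$ is within $1$ of its supremum. By \eqref{eq:upper},
\[
 \sup(L_N+h)-\sup(G_N+h)\le3+|G(\delta,\theta^*)-V(\delta,\theta^*)|,
\]
and the right hand side has bounded mean by lemma~\ref{lem:future}.

Next, \eqref{eq:freeze} with $x=-\infty$ shows that $\E\tS_s$ and $\E\tS_{2s}$ both equal $\E M+O(1)$. Applying \eqref{eq:lowermean} at the point attaining $M'$, and then \eqref{eq:convex}, we find
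\begin{equation}\label{eq:meanmax}
 \E\sup(L_N+h)\ge\E M'-\kappa-1\ge2\E\tS_{2s}-\E\tS_s-C\ge\E\tS_s-C'.
\end{equation}
Finally, $\E\sup(G_N+h)\le\E\tS_s+C$, by \eqref{eq:subharm} for $\Gamma=G$ and proposition~\ref{prop:transfer}.\qed

\subsection{Proof of Theorem~\ref{thm:arg}}

Let $V^\dagger(a,\theta)\coloneqq\IM\varphi_{N-1}(e^{-a+i\theta})$. The last factor in \eqref{eq:KN} extends to the disc with positive real part, so
\[
 |\IM\log P_N(\theta)-V^\dagger(0,\theta)|\le\pi/2.
\]
With $\Lambda$ and $Q$ as in the proof of lemma~\ref{lem:boundary}, the Cauchy--Riemann equations give $\partial_a^2V^\dagger=\partial_\theta\Lambda$. Also $\Lambda(a,\cdot)=\mathcal P_a*\Lambda(0,\cdot)$ with $\Lambda(0,\cdot)\ge0$, and
\[
 \int_0^{2\delta}a\,|\mathcal P_a'(t)|\,da\ll\min\bigl(1,\delta^3|t|^{-3}\bigr)\ll\int_\delta^{2\delta}\mathcal P_a(t)\,da.
\]
Hence, for an absolute constant $\kappa'$,
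\[
 \bigl|V^\dagger(0,\theta)-2V^\dagger(\delta,\theta)+V^\dagger(2\delta,\theta)\bigr|\le\int_0^{2\delta}a\,|\partial_\theta\Lambda(a,\theta)|\,da\le\kappa'Q.
\]
Define the harmonic functions
\[
 W_\pm(a,\theta)\coloneqq2V^\dagger(a,\theta)-V^\dagger(a+\delta,\theta)\pm\kappa'\bigl(V(a+\delta,\theta)-V(a,\theta)\bigr).
\]
By \eqref{eq:Q} we have, for every $\theta$,
\begin{equation}\label{eq:argbounds}
 W_-(\delta,\theta)-C\le\IM\log P_N(\theta)\le W_+(\delta,\theta)+C.
\end{equation}
The fields $\RE\varphi$ and $\IM\varphi$ have the same covariance, and their cross-covariance is bounded by $\pi/(2b)$. So replacing $\varphi_{N-1}$ by $\varphi$ in $W_\pm$ produces logarithmic fields. As lemma~\ref{lem:future} allows complex $u$, the proof of proposition~\ref{prop:transfer} applies to $W_\pm$. The proofs of theorems~\ref{thm:mom} and~\ref{thm:hit} now go through with $W_+$ in place of $V$, $W_-$ in place of $W$, $\vartheta=0$, and \eqref{eq:argbounds} in place of lemma~\ref{lem:boundary}.\qed

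\subsection{Proof of Corollary~\ref{cor:cantor}}

There are $2^{n/r}$ arcs $I_l$ meeting $E_r$, each of $\mu_r$-measure $2^{-n/r}$. The restriction of $X$ to these leaves is a binary branching random walk with $n/r$ generations and step variance $\frac r2\log2$. The first assertion therefore follows from theorem~\ref{thm:mom} and \eqref{eq:BK}, with $(n,\beta)$ replaced by $(n/r,\sqrt r\beta)$.

Let $M_r$ be the maximum of this walk. It is known that $\E|M_r-m_N|=O(1)$~\cite{AR}, and that $\PP(M_r>m_N+y)\asymp ye^{-2\sqrt Dy}$ for $1\le y\le c\sqrt{\log N}$~\cite{Mallein}. The last assertion follows from theorem~\ref{thm:hit} with $A=1$.

It remains to bound $\E|\max_{E_r}L_N-m_N|$. Take $h=0$ on $E_r$ and $h=-\infty$ elsewhere, with $s$ as in the proof of \eqref{eq:cmax}. By \eqref{eq:upper}, \eqref{eq:subharm} and \eqref{eq:meanmax},
\[
 \E\Bigl|\max_{E_r}L_N-S_s(V,\nu_s)\Bigr|\ll1.
\]
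Because $r\ge2$, distinct leaves meeting $E_r$ satisfy $d(l,l')\asymp2^{n-\lcl(l,l')}$. So $X$ is itself logarithmic on these leaves, and proposition~\ref{prop:transfer} applies to it. As in \eqref{eq:convex},
\[
 0\le S_s(X,\nu_s)-M_r\le2\bigl(S_s(X,\nu_s)-S_{2s}(X,\nu_{2s})\bigr),
\]
and the right hand side has mean $2\E[\tS_s-\tS_{2s}]+O(1)=O(1)$. Thus $\E|S_s(X,\nu_s)-m_N|\ll1$. We conclude by applying $S_s(V,\nu_s)\approx S_s(X,\nu_s)$ to the $1$-regular function $f(x)=\sqrt{1+(x-m_N)^2}$.\qed

\end{document}
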